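# Optimal scenario sets for programs with a bivariate probabilistic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately $n$ scenarios can reproduce the solutions of programs with a joint probabilistic constraint and random right-hand side, if the same scenarios must serve for an open set of linear costs and probability levels. For smooth bivariate distributions with positive density, every choice of scenarios and weights has a worst-case error at least of order $\max\{n^{-2/3},n^{-1}\alpha^{-1/2}\}$, where $\alpha$ is its Kolmogorov distance from the original distribution. Under a strong convexity condition, a matching construction is given for independent components and, more generally, for smooth Archimedean copulas. For these distributions the optimal rate is exactly $n^{-2/3}$, whereas scenario sets of minimal Kolmogorov distance achieve only $n^{-1/2}$, up to logarithmic factors. For independent components in any dimension, under the same regularity conditions, we also determine up to a logarithmic factor the measure of the set of levels that must be given up to reach very high accuracies.

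**Keywords:** stochastic programming, probabilistic constraints, quantitative stability, scenario generation, discrepancy, lower bounds

**AMS subject classifications:** 90C15, 90C31, 11K38

## 1 Introduction

A decision $x$ which has to cover an $s$-dimensional random demand $\xi$ with prescribed reliability $p$ is subject to the probabilistic constraint $P(Ax\ge\xi)\ge p$. If $\mu$ is the distribution of $\xi$ and $F_\mu$ its distribution function, this leads to the model

$$\mathbf P(\mu)\qquad \min\{g(x)\mid x\in C,\ F_\mu(Ax)\ge p\},\tag{1}$$

in which we take $g$ convex quadratic and $C\subseteq\mathbb R^m$ convex polyhedral. For computations, $\mu$ is often replaced by a measure $\nu$ carried by $n$ points, called scenarios. A scenario set is typically reused for different costs and reliability levels. We ask how close the resulting solutions can be to the true ones.

The basic estimate is due to Henrion and Römisch ([4], Theorem 4.3). Under a strong convexity condition and natural assumptions on $p$, the localized solution set moves by at most a constant times $\alpha_K(\mu,\nu)^{1/2}$, where

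$$\alpha_K(\mu,\nu)=\sup_{y\in\mathbb R^s}|F_\mu(y)-F_\nu(y)|$$

is the Kolmogorov distance. The exponent $1/2$ cannot be raised for arbitrary perturbations, while an upper Lipschitz property is available for sufficiently smooth ones ([5]). Stability results of this type have motivated the selection of scenarios by minimizing $\alpha_K$ or a related discrepancy ([3]). Criteria adapted to the problem data are proposed in [6].

For continuous $\mu$, the least Kolmogorov distance attainable with $n$ scenarios is of order $n^{-1}$ up to logarithmic factors ([1]; see [2] for constructions based on copulas). Thus [4] and [1] together give the rate $n^{-1/2}$ up to logarithms, and the square-root estimate cannot give more. This leaves open whether other scenarios do better.

We answer this question for $s=2$ when the components of $\xi$ are independent or have an Archimedean copula, under the regularity conditions stated in Sections 2 and 4. The best possible rate is $n^{-2/3}$, and it can only be reached by scenario sets whose Kolmogorov distance is far from minimal. Indeed, the worst-case solution error $\varepsilon$ of any $n$ scenarios satisfies

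$$\varepsilon\ge c\,n^{-2/3}\qquad\text{and}\qquad \varepsilon\,\alpha_K(\mu,\nu)^{1/2}\ge c\,n^{-1}.$$

These lower bounds (Theorem 3.4) need no assumption on the copula. They hold already for linear objectives without deterministic constraints. In the independent and Archimedean cases both are attained with equal weights (Theorem 4.2). Moreover, a single sequence of scenario sets gives the rate $n^{-2/3}$ for every program covered by [4, Theorem 4.3] whose solutions are mapped by $A$ into a prescribed box (Theorem 4.4).

Section 2 fixes the framework. In Section 3 the lower bounds are derived from an inequality which shows that accurate solutions force the mass of $\nu$ to repeat itself along the level surfaces of $F_\mu$. Section 4 contains the constructions. Both sections end with a complement, valid in all dimensions, on the set of levels at which a given accuracy fails (Theorems 3.6 and 4.5).

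## 2 The approximation problem

We use the maximum norm, so that the closed balls $B(x,\rho)$ are cubes. Inequalities between vectors are componentwise. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $y_{-i}$ for $y$ without its $i$-th coordinate. For sets, $|\cdot|$ is outer Lebesgue measure. Let $\mathcal P_n$ be the set of probability measures on $\mathbb R^s$ carried by at most $n$ points. Let $\mathcal U_n\subseteq\mathcal P_n$ consist of the uniform distributions on $n$ points, with repetitions allowed.

Throughout, $s\ge2$, $F=F_\mu$, and $\Omega$ is an open box. The general assumptions are:

**(A1)** On $\Omega$, the function $F$ is of class $C^2$, all $\partial_iF$ are positive, and $\mu$ has a continuous positive density.

**(A2)** $\mu$ is $r$-concave for some $r\in(-\infty,0)$, and the convex function $\Phi=F^r$ has a positive definite Hessian on $\Omega$.

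Condition (A2) is the smooth form of the strong convexity condition in [4]. It is not used in Section 3, whose results therefore apply to every nondegenerate normal distribution.

We fix a compact box $Q=[a,b]\subseteq\Omega$ and a cube $Z=B(z^*,4\rho)$ with $B(z^*,5\rho)\subseteq\operatorname{int}Q$. Unless stated otherwise, the positive constants $c,K,\dots$ and those implied by $O(\cdot)$ depend only on $\mu$, $Q$ and $Z$. We denote by $L$ a Lipschitz constant of $F$ on $Q$.

For $z\in Z$ and a probability measure $\nu$, consider the following instance of (1):

$$\mathbf P_z(\nu)\qquad\min\{\langle\nabla F(z),y\rangle\mid F_\nu(y)\ge F(z)\}.$$

Since $0<F(z)<1$, the feasible set is nonempty, closed and bounded from below. Hence the solution set $\Psi_z(\nu)$ is nonempty and compact. We shall need the square-root estimate of [4] uniformly in $z$, and include its short proof.

**Lemma 2.1** *If $\alpha=\alpha_K(\mu,\nu)$ is sufficiently small, then for all $z\in Z$ and $y\in\Psi_z(\nu)$,*

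$$\|y-z\|=O(\alpha^{1/2}),\qquad |\langle\nabla\Phi(z),y-z\rangle|=O(\alpha).$$

**Proof:**
For a suitable $K$, the point $z+K\alpha\mathbf 1$ is feasible for $\mathbf P_z(\nu)$. Also $F(y)\ge F(z)-\alpha$. As $\nabla\Phi(z)$ is a negative multiple of $\nabla F(z)$, both $-\langle\nabla\Phi(z),y-z\rangle$ and $\Phi(y)-\Phi(z)$ are bounded from above by $O(\alpha)$. By (A2), their sum is at least $c\min\{\|y-z\|,\rho\}^2$. This gives both assertions. □

In particular, $\Psi_z(\mu)=\{z\}$, so we have merely labelled the programs by their solutions. The map from $z$ to the normalized cost vector and the level is continuous and injective. It therefore takes $\operatorname{int}Z$ onto an open set of such data. Put

$$\Delta^-(\nu,z)=\min_{y\in\Psi_z(\nu)}\|y-z\|,\qquad \Delta^+(\nu,z)=\max_{y\in\Psi_z(\nu)}\|y-z\|.$$

Lower bounds will be proved for $\Delta^-$ and upper bounds for $\Delta^+$, so the choice among several solutions plays no role. The *exceptional levels* for accuracy $\varepsilon$ form the sets

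$$E^\pm(\nu,\varepsilon)=\{F(z)\mid z\in Z,\ \Delta^\pm(\nu,z)>\varepsilon\}.$$

Finally, we record two bounds on the Kolmogorov distance. Along the diagonal of $Z$, the function $F$ runs through an interval, while $F_\nu$ takes at most $n+1$ values if $\nu\in\mathcal P_n$. Thus

$$\alpha_K(\mu,\nu)\ge c/n\qquad\text{for all }\nu\in\mathcal P_n.\tag{2}$$

Conversely, by Aistleitner, Bilyk and Nikolov ([1], Theorem 1), for each $n\ge2$ there is $\nu'\in\mathcal U_n$ with

$$\alpha_K(\mu,\nu')\le K\,n^{-1}(\log n)^{s-1/2}.\tag{3}$$

Their result concerns arbitrary probability measures on the unit cube. It carries over to $\mathbb R^s$ by an increasing transformation of the coordinates.

## 3 Lower bounds for arbitrary scenario sets

Fix a probability measure $\nu$ and numbers $\varepsilon>0$ and $\eta\in[0,\varepsilon]$. Write $G=F_\nu$ and $E=E^-(\nu,\varepsilon)$. For $z\in Z$ with $F(z)\notin E$, choose $\sigma(z)\in\Psi_z(\nu)$ with $\|\sigma(z)-z\|\le\varepsilon$.

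A number $p$ is called *covered* if $[p-\eta,p]\not\subseteq E$. For the main lower bound only the case $E=\emptyset$, $\eta=0$ is needed, in which every number is covered.

### 3.1 Moving along level surfaces

The first lemma allows us to move a point along a level surface of $F$ almost without lowering $G$.

**Lemma 3.1** *There are constants $K_1,K_2,\ell_0$ with the following property. Let $\varepsilon\le\ell_0$ and $y\in B(z^*,3\rho)$, and suppose that all numbers within $K_1\varepsilon$ of $F(y)$ are covered. Then*

*(i) $|G(y)-F(y)|\le K_1\varepsilon$;*

*(ii) for every $w$ with $F(w)=F(y)$ and $\|w-y\|\le\ell_0$ there is a point $y'$ such that*

$$G(y')\ge G(y)-\eta,\qquad \|y'-w\|\le K_2\varepsilon,\qquad |F(y')-F(y)|\le K_2\varepsilon\,(\varepsilon+\|w-y\|).$$

**Proof:**
Let $\kappa=\min_Q\langle\nabla F,\mathbf 1\rangle$ and $K_1=L(2+1/\kappa)$. As $t$ runs through $[2\varepsilon,(2+1/\kappa)\varepsilon]$, each of $F(y\pm t\mathbf 1)$ runs through an interval of covered numbers of length at least $\eta$. Hence there are $t_\pm$ in this range such that the points $z^\pm=y\pm t_\pm\mathbf 1$ satisfy $F(z^\pm)\notin E$.

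We have $\sigma(z^-)<y<\sigma(z^+)$. The first inequality gives $G(y)\ge F(z^-)$. By the second, $y$ is cheaper than a solution of $\mathbf P_{z^+}(\nu)$ and hence infeasible, so $G(y)<F(z^+)$. This proves (i).

By (i), $G(y)$ is covered. Choose $p\in[G(y)-\eta,G(y)]\setminus E$, and note that $p=F(y)+O(\varepsilon)$. Divide the segment from $y$ to $w$ into $k=\lceil\|w-y\|/\varepsilon\rceil$ equal parts. Project the division points along $\mathbf 1$ onto the surface $\{F=p\}$. For small $\ell_0$ this gives points $z^0,\dots,z^k\in Z$ such that consecutive members of the list $y,z^0,\dots,z^k,w$ have distance $O(\varepsilon)$.

Put $y^{-1}=y$ and $y^j=\sigma(z^j)$. All these points satisfy $G\ge p$. Optimality of $y^j$ therefore gives $\langle\nabla F(z^j),y^j-y^{j-1}\rangle\le0$, and Taylor expansion at $z^j$ yields $F(y^j)-F(y^{j-1})\le O(\varepsilon^2)$. Summing over $j=0,\dots,k$, we obtain

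$$F(y^k)\le F(y)+O\big(\varepsilon(\varepsilon+\|w-y\|)\big).$$

If $F(y^k)\ge F(y)$, take $y'=y^k$. Otherwise take $y'=y^k+t\mathbf 1$, with $t>0$ determined by $F(y')=F(y)$. Here $t=O(\varepsilon)$, because $\|y^k-w\|=O(\varepsilon)$. In both cases $G(y')\ge p$. □

We refer to the passage from $y$ to $y'$ as *sliding $y$ to the target $w$*.

### 3.2 An exchange inequality

If two points $u,v$ exchange their $i$-th coordinates, then $G(u)+G(v)$ changes by

$$\int\big(1_{\{y_i\le u_i\}}-1_{\{y_i\le v_i\}}\big)\big(1_{\{y_{-i}\le v_{-i}\}}-1_{\{y_{-i}\le u_{-i}\}}\big)\,\nu(dy).\tag{4}$$

This is the identity behind the well-known supermodularity of distribution functions. We shall let two points make a profitable exchange at one place, slide them to a second place, and exchange again there. The cycle can be repeated many times, as in the money pump arguments of utility theory. Hence the loss at the second place must almost compensate the gain at the first.

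Call $(x,\bar x)$ an *$i$-pair* if $x,\bar x\in B(z^*,2\rho)$, $x\le\bar x$ and $x_i=\bar x_i$. For such a pair put

$$T_i(x,\bar x;t)=\{y\mid x_i-t<y_i\le x_i+t,\ \ y_{-i}\le\bar x_{-i}+t\mathbf 1,\ \ y_{-i}\not\le x_{-i}-t\mathbf 1\}.$$

For $s=2$ this is a half-open rectangle around the segment from $x$ to $\bar x$.

Given $R\ge1$, call a number $q$ *clean* if all numbers within $(LR+K_1)\varepsilon$ of $q$ are covered. For small $\varepsilon$, Lemma 3.1 then applies at all points within $R\varepsilon$ of any $x\in B(z^*,2\rho)$ with $F(x)=q$.

**Lemma 3.2** *There are constants $R,K_3,\ell_1$ with the following property. Let $(x,\bar x)$ be an $i$-pair and $(x',\bar x')$ a $k$-pair, where $i=k$ or $x=\bar x$. Assume that*

*(i) $F(x)=F(x')=q$ and $F(\bar x)=F(\bar x')=\bar q$, where $q$ and $\bar q$ are clean;*

*(ii) $\|x-x'\|\le\ell$ and $\|\bar x-\bar x'\|\le\ell$, where $\varepsilon\le\ell\le\ell_1$.*

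*Then*

$$\nu(T_i(x,\bar x;\varepsilon))\le\nu(T_k(x',\bar x';R\varepsilon))+K_3\varepsilon\ell+4\eta.$$

**Proof:**
Let $\lambda=\partial_iF(\bar x)/\partial_iF(x)$. Then $\partial_kF(\bar x')=\lambda\,\partial_kF(x')+O(\ell)$. For $i=k$ this follows from (ii). For $x=\bar x$ we have $\lambda=1$ and, by strict monotonicity, $x'=\bar x'$. Define

$$W(u,v)=\lambda(F(u)-q)+F(v)-\bar q.$$

If $u,v$ lie within $O(\varepsilon)$ of $x,\bar x$, an exchange of their $i$-th coordinates changes $W$ by $O(\varepsilon^2)$. If they lie within $O(\varepsilon)$ of $x',\bar x'$, an exchange of their $k$-th coordinates changes $W$ by $O(\varepsilon\ell)$.

Call $(u,v)$ *admissible* if

$$\|u-x'\|\le K_2\varepsilon,\qquad\|v-\bar x'\|\le R\varepsilon,\qquad|W(u,v)|\le\varepsilon.\tag{5}$$

The first and third conditions imply $F(u)=q+O(\varepsilon)$ and $F(v)=\bar q+O(\varepsilon)$, with constants independent of $R$. Starting from an admissible pair, we perform a cycle of four steps.

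*Step 1.* Put $d=(K_2+1)\varepsilon(2e_i-\mathbf 1)$. Starting from $x+d$, increase the $i$-th coordinate or decrease the others until $F$ takes the value $F(u)$. Starting from $\bar x-d$, decrease the $i$-th coordinate or increase the others until $F$ takes the value $F(v)$. Both corrections are $O(\varepsilon)$. Slide $u$ and $v$ to the two targets so obtained. Afterwards

$$u_i\ge x_i+\varepsilon,\quad v_i\le x_i-\varepsilon,\quad u_{-i}\le x_{-i}-\varepsilon\mathbf 1,\quad v_{-i}\ge\bar x_{-i}+\varepsilon\mathbf 1.$$

*Step 2.* Exchange the $i$-th coordinates. The integrand in (4) is nonnegative and equals $1$ on $T_i(x,\bar x;\varepsilon)$.

*Step 3.* Slide $u$ to $x'+\tau e_k$ and $v$ to $\bar x'+\bar\tau(\mathbf 1-e_k)$. The numbers $\tau,\bar\tau=O(\varepsilon)$ are chosen so that the targets have the current values $F(u)$ and $F(v)$.

*Step 4.* Exchange the $k$-th coordinates. Since $\bar x'_k=x'_k$, the new point $u$ satisfies $\|u-x'\|\le K_2\varepsilon$.

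The targets and points produced in Steps 1 and 2 lie within $O(\varepsilon)$ of $x,\bar x$. Those produced in Steps 3 and 4 lie within $O(\varepsilon)$ of $x',\bar x'$. None of these constants depends on $R$, and we now fix $R\ge\max\{1,K_2\}$ larger than all of them. Each slide then has length at most $(2R+1)\ell$, so Lemma 3.1 is applicable if $\ell_1$ is small. The first two conditions in (5) hold again at the end of the cycle.

In Step 4, the integrand in (4) has modulus at most $1$ and vanishes outside $T_k(x',\bar x';R\varepsilon)$. Thus one cycle increases $G(u)+G(v)$ by at least

$$D=\nu(T_i(x,\bar x;\varepsilon))-\nu(T_k(x',\bar x';R\varepsilon))-4\eta,$$

and it changes $W$ by at most $K\varepsilon\ell$ for some constant $K$.

Start from $(x',\bar x')$, where $W=0$. We can perform $J=\lfloor1/(K\ell)\rfloor$ cycles without violating (5), and $J\ge1/(2K\ell)$ for small $\ell_1$. By Lemma 3.1(i), every admissible pair satisfies $G(u)+G(v)=q+\bar q+O(\varepsilon)$. Therefore $JD\le O(\varepsilon)$, which is the assertion. □

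### 3.3 Consequences for the number of scenarios

From now on $R$ is the constant of Lemma 3.2, and $N$ is the set of numbers which are not clean.

**Proposition 3.3** *There are constants $c_0,\varepsilon_0,K_4$ such that the conditions $\nu\in\mathcal P_n$, $\varepsilon\le\varepsilon_0$ and $|N|\le c_0$ imply*

$$\frac1n\le K_4\Big(\varepsilon^2+\varepsilon\min\{\varepsilon,\alpha_K(\mu,\nu)\}^{1/2}+\eta\Big)\quad\text{if }s=2,$$

$$\frac1n\le K_4(\varepsilon^2+\eta)\quad\text{if }s\ge3.$$

**Proof:**
Call a point $y$ clean if $F(y)$ is clean. By (A1), the points of $Z$ which are not clean have length $O(c_0)$ on each line parallel to an axis, and volume $O(c_0)$. At clean points of $B(z^*,2\rho)$ we have

$$|G-F|\le\delta:=\min\{K_1\varepsilon,\alpha_K(\mu,\nu)\}.$$

Hence $\mu$ and $\nu$ differ by at most $2^s\delta$ on every cube $I(\zeta,t)=(\zeta-t\mathbf 1,\zeta+t\mathbf 1]\subseteq B(z^*,2\rho)$ with clean vertices.

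Let $s=2$. Put $\ell=\varepsilon+M\delta^{1/2}$, with $M$ so large that squares in $Q$ of radius $\ell$ have $\mu$-measure at least $8\delta$. Note that $\ell$ is small if $\varepsilon_0$ is. Let $M'\ge1$ be a further constant, specified below.

For $\zeta$ uniformly distributed in $B(z^*,\rho)$, the expected number of atoms of $\nu$ in $I(\zeta,\ell)$ is at most $n\ell^2/\rho^2$. If $c_0$ is small, we can therefore choose $\zeta$ such that $I(\zeta,\ell)$ contains at most $2n\ell^2/\rho^2$ atoms and all vertices of $I(\zeta,\ell)$ and $I(\zeta,M'\ell)$ are clean. Then

$$\nu(I(\zeta,\ell))\ge c\,\ell^2,\qquad\nu(I(\zeta,M'\ell))=O(\ell^2).$$

In particular, some $\omega\in I(\zeta,\ell)$ has $\nu(\{\omega\})\ge c/n$.

The numbers $q=F(\zeta-\ell\mathbf 1)$ and $\bar q=F(\zeta+\ell\mathbf 1)$ are clean. For integers $0\le j\le\ell/\varepsilon$, let $x^j,\bar x^j$ be the points with first coordinate $\omega_1+2jR\varepsilon$ on the level curves $\{F=q\}$ and $\{F=\bar q\}$. These curves have bounded slope in $Q$, so the points exist and lie within $O(\ell)$ of $\zeta$. The rectangles $T_1(x^j,\bar x^j;R\varepsilon)$ are disjoint. They lie in $I(\zeta,M'\ell)$ for a constant $M'$ depending only on $R$ and the slope bound.

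Since $\omega\in T_1(x^0,\bar x^0;\varepsilon)$, Lemma 3.2 gives

$$\nu(\{\omega\})\le\nu(T_1(x^j,\bar x^j;R\varepsilon))+O(\varepsilon\ell)+4\eta$$

for every $j$. There are at least $\ell/\varepsilon$ indices, and the rectangles have total measure $O(\ell^2)$. Averaging over $j$ yields $c/n\le O(\varepsilon\ell)+4\eta$, as claimed.

Now let $s\ge3$. Choose $\zeta\in B(z^*,\rho/2)$ such that $I(\zeta,\rho/2)$ has clean vertices. This cube has $\nu$-measure at least $c$, so it contains a point $\omega$ with $\nu(\{\omega\})\ge c/n$.

For small $c_0$, the segment $\omega+[0,\rho]e_3$ contains clean points $x^1\le\dots\le x^J$ with mutual distances at least $2R\varepsilon$, where $J\ge c/\varepsilon$. As $\omega$ and $x^j$ agree in the first two coordinates, $\omega\in T_1(x^j,x^j;\varepsilon)$. Apply Lemma 3.2 with $i=1$, $k=3$, $\ell=\varepsilon$ and all four points equal to $x^j$. It gives

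$$\nu(\{\omega\})\le\nu(T_3(x^j,x^j;R\varepsilon))+K_3\varepsilon^2+4\eta.$$

The sets on the right are disjoint. Their union has measure at most

$$G(x^J+R\varepsilon\mathbf 1)-G(x^J+R\varepsilon(2e_3-\mathbf 1)),$$

which is $O(\varepsilon)$ by Lemma 3.1(i). Averaging over $j$ completes the proof. □

**Theorem 3.4** *Let $s=2$ and assume (A1). There is $c>0$ such that, for all $n$ and all $\nu\in\mathcal P_n$,*

$$\sup_{z\in Z}\Delta^-(\nu,z)\ \ge\ c\,\max\Big\{n^{-2/3},\ n^{-1}\alpha_K(\mu,\nu)^{-1/2}\Big\}.$$

**Proof:**
Let $\varepsilon>0$ be an upper bound for the left-hand side, and put $\alpha=\alpha_K(\mu,\nu)$. By (2), the maximum on the right is bounded, so we may assume $\varepsilon\le\varepsilon_0$. With $\eta=0$ we have $E=N=\emptyset$.

Proposition 3.3 gives $1/n=O(\varepsilon^{3/2})$, which is the first bound. If $\varepsilon\le\alpha^{1/2}$, it also gives $1/n=O(\varepsilon\alpha^{1/2})$. If $\varepsilon>\alpha^{1/2}$, the same estimate follows from (2). □

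Suppose that $\nu$ minimizes the Kolmogorov distance over $\mathcal P_n$, up to a constant factor. By (3) and Theorem 3.4, its worst-case error is at least $c\,n^{-1/2}(\log n)^{-3/4}$. So the square-root estimate is sharp, up to logarithms, for *every* scenario set selected in this way.

The unfavourable program in Theorem 3.4 may depend on $n$. However, the exponent cannot be improved by keeping the program fixed either.

**Corollary 3.5** *Let $s=2$, assume (A1), and let $\nu_n\in\mathcal P_n$ and $0<\tau_n=o(n^{-2/3})$. Then the set of $z\in Z$ with $\sup_n\Delta^-(\nu_n,z)/\tau_n<\infty$ is of first category.*

**Proof:**
Otherwise one of the sets $Z_k=\{z\in Z\mid\Delta^-(\nu_n,z)\le k\tau_n\text{ for all }n\}$ is dense in an open cube. Each point $z$ of that cube is then a limit of points $z^l\in Z_k$ with $F(z^l)<F(z)$.

For fixed $n$, the function $F_{\nu_n}$ has finitely many values. Hence $\mathbf P_{z^l}(\nu_n)$ and $\mathbf P_z(\nu_n)$ have the same feasible set for large $l$, and limits of solutions of the former solve the latter. It follows that $z\in Z_k$. So $Z_k$ contains a closed cube, in contradiction to Theorem 3.4 applied to that cube. □

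Proposition 3.3 also bounds the measure of the set of levels that are lost when too high an accuracy is required.

**Theorem 3.6** *Assume (A1). Let $\theta=2/3$ for $s=2$ and $\theta=1/2$ for $s\ge3$. There is $c>0$ such that, for all $n$, all $\nu\in\mathcal P_n$ and $0<\varepsilon\le c\,n^{-\theta}$,*

$$|E^-(\nu,\varepsilon)|\ge c\,\min\{1,(n\varepsilon)^{-1}\}.$$

**Proof:**
Take $\eta=\min\{\varepsilon,1/(2K_4n)\}$. For small $c$ the conclusion of Proposition 3.3 fails, so $|N|>c_0$.

Choose a maximal family of disjoint closed intervals of length $\eta$ contained in $E$. It has at most $|E|/\eta$ members. Every uncovered number is within $\eta$ of a member, and so every number in $N$ is within $O(\varepsilon)$ of a member. Therefore $c_0\le O(\varepsilon|E|/\eta)$. □

## 4 Scenario sets attaining the bounds

In addition to (A1) and (A2), we now assume:

**(S)** On $\Omega$, $F(y)=\psi(\phi_1(y_1)+\dots+\phi_s(y_s))$, where $\psi$ and the $\phi_i$ are of class $C^2$ and $\phi_i',\psi',\psi''$ are positive.

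This is the form of a distribution function with a smooth Archimedean copula. If the components are independent with distribution functions $F_i$, then (S) holds with $\psi=\exp$ and $\phi_i=\log F_i$. We write $\phi(y)=(\phi_1(y_1),\dots,\phi_s(y_s))$.

### 4.1 A Lipschitz estimate under shift invariance

An *$h$-shift* replaces $y$ by $\phi^{-1}(\phi(y)+h(e_i-e_j))$, where $i\ne j$. It preserves $F$. If it also preserves the perturbed feasible set, the square root in Lemma 2.1 disappears.

**Lemma 4.1** *Let $h>0$ and $\alpha=\alpha_K(\mu,\nu)$ be sufficiently small, and let $z\in Z$. Suppose that $h$-shifts between points of $B(z^*,5\rho)$ preserve feasibility for $\mathbf P_z(\nu)$. Then $\Delta^+(\nu,z)=O(h+\alpha)$.*

**Proof:**
Let $y\in\Psi_z(\nu)$ and $w=y-z$. By Lemma 2.1, $y$ and its $h$-shifts lie in $B(z^*,5\rho)$. No shift lowers the cost. Comparing $y$ with two opposite shifts, we obtain

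$$\frac{\partial_iF(z)}{\phi_i'(y_i)}-\frac{\partial_jF(z)}{\phi_j'(y_j)}=O(h)\qquad\text{for all }i,j.$$

The vector $\nabla\Phi(y)$ is proportional to $(\phi_i'(y_i))_i$. Hence $\nabla\Phi(y)-\nabla\Phi(z)=\lambda\nabla\Phi(z)+O(h)$ for some real $\lambda$, and necessarily $|\lambda|=O(\|w\|+h)$. By (A2) and the second estimate in Lemma 2.1,

$$c\|w\|^2\le\langle\nabla\Phi(y)-\nabla\Phi(z),w\rangle\le O\big((\|w\|+h)\alpha+h\|w\|\big).$$

This implies $\|w\|=O(h+\alpha)$. □

### 4.2 The bivariate construction

Archimedean copulas are mixtures of distributions carried by their level sets (McNeil and Nešlehová [8]). We discretize such a representation with two different mesh sizes. The scenarios lie on level curves at distance of order $H$, with spacing of order $h$ along each curve. Concentrating the mass on the curves changes $F$ only by $O(H^2)$, so $H$ may be much larger than $h$.

**Theorem 4.2** *Let $s=2$ and assume (A1), (A2) and (S). There are constants $K,n_0$ such that, for $n\ge n_0$ and*

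$$n^{-1}(\log n)^{3/2}\le\delta\le n^{-2/3},$$

*some $\nu\in\mathcal U_n$ satisfies*

$$\alpha_K(\mu,\nu)\le K\delta,\qquad\sup_{z\in Z}\Delta^+(\nu,z)\le K\,n^{-1}\delta^{-1/2}.$$

*In particular, $\inf_{\nu\in\mathcal P_n}\sup_{z\in Z}\Delta^\pm(\nu,z)$ is of exact order $n^{-2/3}$.*

**Proof:**
Put $H=\delta^{1/2}$ and $h=1/(nH)$. Then $\delta\le h\le H(\log n)^{-3/2}$. We construct $\nu\in\mathcal U_n$ such that

$$\alpha_K(\mu,\nu)=O(\delta),\quad\text{and $h$-shifts between points of $Q$ preserve }F_\nu.\tag{6}$$

Lemma 4.1 then gives the error bound. The last assertion follows by taking $\delta=n^{-2/3}$ and using Theorem 3.4.

*Step 1: the level curves.* Let $[u_-,u_+]$ be the range of $\phi_1(y_1)+\phi_2(y_2)$ on $Q$. Define a continuous function $U$ on $[0,\infty)$ as follows. On $[\psi'(u_-),\psi'(u_+)]$ it is the inverse of $\psi'$. To the left it is affine with slope $2\psi(u_-)/\psi'(u_-)^2$, and to the right it is affine with slope $1$. Then $U$ is increasing, and $U$ and $U^{-1}$ are Lipschitzian. Comparing values at $u_-$ and derivatives, we find

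$$\psi(u)=\int_0^{\psi'(u)}(u-U(\tau))\,d\tau=\max_{t\ge0}\int_0^t(u-U(\tau))\,d\tau\qquad(u_-\le u\le u_+).$$

Define $u_1,u_2,\ldots\in h\mathbb Z$ by

$$u_1+\dots+u_J=h\Big\lfloor\frac1{hH}\int_0^{JH}U(\tau)\,d\tau\Big\rfloor\qquad(J\ge1).$$

The number $u_j$ differs by less than $h$ from the mean of $U$ over $[(j-1)H,jH]$. For large $n$ it follows that $u_{j+1}-u_j\ge cH$. Thus, for $u\in[u_-,u_+]$,

$$H\sum_j(u-u_j)_+=\max_{J\ge0}H\sum_{j\le J}(u-u_j)=\max_{J\ge0}\int_0^{JH}(u-U(\tau))\,d\tau+O(hH)=\psi(u)+O(H^2).\tag{7}$$

The last equality holds because the integrand is Lipschitzian and vanishes at the maximizer $t=\psi'(u)$.

*Step 2: the points on the curves.* With $\gamma=(\sqrt5-1)/2$, consider

$$t^{ij}=\big(h(i+j\gamma),\ u_j-h(i+j\gamma)\big)\qquad(i\in\mathbb Z,\ j\ge1).$$

Let $\mathcal N(t)$ be the number of these points with $t^{ij}\le t$. Clearly $\mathcal N(t_1+h,t_2-h)=\mathcal N(t_1,t_2)$.

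Let $u=t_1+t_2\in[u_-,u_+]$. An index $j$ with $u_j>u$ contributes nothing to $\mathcal N(t)$. Since $u_j/h$ is an integer, an index with $u_j\le u$ contributes

$$\Big\lfloor\frac{t_1}h-j\gamma\Big\rfloor+\Big\lfloor\frac{t_2}h+j\gamma\Big\rfloor-\frac{u_j}h+1=\frac{u-u_j}h+\Big(\frac12-\Big\{\frac{t_1}h-j\gamma\Big\}\Big)+\Big(\frac12-\Big\{\frac{t_2}h+j\gamma\Big\}\Big),$$

where braces denote fractional parts. These indices form an initial segment of length $O(1/H)$.

The discrepancy bound for the sequence $(j\gamma)$ and Koksma's inequality ([7], Chapter 2, Theorems 3.4 and 5.1) give

$$\sup_{x\in\mathbb R}\Big|\sum_{j\le J}\Big(\frac12-\{x\pm j\gamma\}\Big)\Big|=O(\log(J+1)).$$

Using $hH=1/n$ and (7), we conclude that

$$n^{-1}\mathcal N(\phi(y))=F(y)+O(H^2+n^{-1}\log n)=F(y)+O(\delta)\qquad(y\in Q).\tag{8}$$

As $F(b)<1$, we have $\mathcal N(\phi(b))<n$ for large $n$. For every $t^{ij}\le\phi(b)$ take the scenario $\phi^{-1}(\max\{t^{ij},\phi(a)\})\in Q$, the maximum being componentwise. Add copies of $b+\mathbf 1$ until there are $n$ scenarios. The resulting $\nu^0\in\mathcal U_n$ satisfies $F_{\nu^0}=n^{-1}\mathcal N\circ\phi$ on $Q$.

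*Step 3: correction outside $Q$.* It remains to extend (8) to the whole plane without changing the distribution function on $Q$. Take $\nu'\in\mathcal U_n$ from (3), so that $\alpha_K(\mu,\nu')=O(\delta)$. Divide the plane into

$$D_0=(a,b],\qquad D_1=(a_1,b_1]\times(-\infty,a_2],\qquad D_2=(-\infty,a_1]\times(a_2,b_2],$$

$$D_3=\{y\le a\},\qquad D_4=\{y\not\le b\}.$$

For any $z\in\mathbb R^2$, the measures $\nu^0$ and $\nu'$ differ by $O(\delta)$ on each of the sets

$$D_0\cap\{y\le z\},\quad D_1\cap\{y_1\le z_1\},\quad D_2\cap\{y_2\le z_2\},\quad D_3,\quad D_4.\tag{9}$$

Indeed, by inclusion and exclusion, each difference is a signed sum of at most four values of $F_{\nu^0}-F_{\nu'}$ on $Q$.

In each of $D_1,\dots,D_4$, pair scenarios of $\nu^0$ with scenarios of $\nu'$ until one of the two lists is exhausted. In $D_1$ proceed by increasing first coordinate, and give each paired scenario of $\nu^0$ the second coordinate of its partner. In $D_2$ do the same with the coordinates interchanged. In $D_3$ and $D_4$ replace each paired scenario by its partner. Call the result $\nu$. These changes do not affect the distribution function on $Q$.

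Fix $z\in\mathbb R^2$. In $D_1$, the scenarios of $\nu$ and $\nu'$ with $y_1\le z_1$ form initial segments of the two lists. By (9), the lengths of these segments differ by $O(n\delta)$. Since partners have equal second coordinates, $\nu$ and $\nu'$ differ by $O(\delta)$ on $D_1\cap\{y\le z\}$. The same holds for $D_2$ by symmetry, and for $D_0,D_3,D_4$ directly by (9). Summing over the five regions proves (6). □

**Example 4.3** *Let $\mu$ be uniform on $[0,1]^2$ and $\Omega=(0,1)^2$. Then $\mu$ is logarithmic concave, $F(y)=y_1y_2$ on $\Omega$, and $-\log F$ has a positive definite Hessian there. So (A1), (A2) and (S) hold, with any $r<0$. For $\delta=n^{-2/3}$, the scenarios in $\operatorname{int}Q$ lie on $O(n^{1/3})$ hyperbolas $y_1y_2=\mathrm{const}$. On each hyperbola their first coordinates form a geometric progression with ratio $\exp(n^{-2/3})$. The three assumptions also hold for independent normal components, with $\Omega=\mathbb R^2$.*

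### 4.3 Quadratic objectives and polyhedral constraints

The same scenario sets work for the full model (1). Let $\Psi(\mu)$ be its solution set. As in [4], let $\Psi_V(\nu)$ be the solution set of $\mathbf P(\nu)$ with $C$ replaced by $C\cap\operatorname{cl}V$. We denote the Hausdorff distance by $d_H$.

**Theorem 4.4** *In the setting of Theorem 4.2, let $\nu_n$ be the measures constructed for $\delta=n^{-2/3}$. Consider any program (1) such that*

*(i) $\Psi(\mu)$ is nonempty and bounded, and $A(\Psi(\mu))\subseteq\operatorname{int}Q$;*

*(ii) no point of $\Psi(\mu)$ minimizes $g$ on $C$;*

*(iii) $F(A\bar x)>p$ for some $\bar x\in C$.*

*Then there are a bounded open set $V\supseteq\Psi(\mu)$ and a constant $K$, both depending on the program, such that*

$$d_H(\Psi(\mu),\Psi_V(\nu_n))\le K\,n^{-2/3}\qquad\text{for all large }n.$$

**Proof:**
In this proof constants may depend on the program. We use the reduction established in [4], in Proposition 4.1 and the proofs of Theorems 4.2 and 4.3. It provides $V$ with polyhedral closure and a polygon $S=A(C\cap\operatorname{cl}V)\subseteq\operatorname{int}Q$. Put

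$$\pi(y)=\inf\{g(x)\mid Ax=y,\ x\in C\cap\operatorname{cl}V\},\qquad Y(\nu)=\operatorname{argmin}\{\pi(y)\mid y\in S,\ F_\nu(y)\ge p\}.$$

The facts we need from the reduction are the following.

(a) $Y(\mu)=\{y_*\}$, $F(y_*)=p$, and $S$ contains a point where $F>p$.

(b) With $\zeta=\nabla F(y_*)$, we have $\lambda\zeta\in\partial\pi(y_*)$ for some $\lambda>0$, but $0\notin\partial\pi(y_*)$.

(c) For small $\alpha=\alpha_K(\mu,\nu)$, the set $Y(\nu)$ is nonempty. Its points satisfy $\pi(y)=\pi(y_*)+O(\alpha)$ and $\|y-y_*\|=O(\alpha^{1/2})$.

(d) $d_H(\Psi(\mu),\Psi_V(\nu))\le K\sup_{y\in Y(\nu)}\|y-y_*\|$.

Furthermore, $\pi$ is convex and piecewise linear-quadratic ([9], Proposition 11.32). That is, $S$ is a finite union of closed polyhedral pieces, on each of which $\pi$ is a polynomial of degree at most two.

Here $h=n^{-2/3}$ and $\alpha_K(\mu,\nu_n)=O(h)$. Suppose the assertion is false. Along a subsequence there are then $y_n\in Y(\nu_n)$ such that $t_n=\|y_n-y_*\|$ satisfies $t_n\to0$ and $h=o(t_n)$. We may assume that all $y_n$ lie in one piece and that $(y_n-y_*)/t_n\to d$.

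By (c), the directional derivative $\pi'(y_*;d)$ is zero. Hence $\langle\zeta,d\rangle\le0$ by (b). On the other hand, $F(y_n)\ge p-O(h)$ gives $\langle\zeta,d\rangle\ge0$. Thus $\langle\zeta,d\rangle=0$.

We claim that $d$ is interior to the tangent cone of $S$ at $y_*$. Otherwise some nonzero outer normal to $S$ at $y_*$ is orthogonal to $d$. Since $s=2$, either $\zeta$ or $-\zeta$ is then an outer normal. The first case contradicts (a), by convexity of $\Phi$. The second gives $0=\lambda\zeta-\lambda\zeta\in\partial\pi(y_*)$, contrary to (b).

Consequently, for large $n$, the polygon $S$ contains the arc

$$\Gamma_n=\{\phi^{-1}(\phi(y_n)+(\tau,-\tau))\mid|\tau|\le h\},$$

whose diameter is $o(t_n)$. By (6), both endpoints of $\Gamma_n$ satisfy $F_{\nu_n}\ge p$. As $F$ is constant on $\Gamma_n$, we can orient these arcs so that their unit tangents converge uniformly to $d$.

Since $S$ has interior points, it is covered by its two-dimensional pieces. Consider such a piece which meets infinitely many $\Gamma_n$, and let $f$ be the convex polynomial representing $\pi$ on it. The piece contains $y_*+td$ for small $t\ge0$, so $\langle\nabla f(y_*),d\rangle=\pi'(y_*;d)=0$. Moreover, $\nabla f(y_*)\in\partial\pi(y_*)$, being a limit of gradients of $\pi$. Thus $\nabla f(y_*)$ is a multiple of $\zeta$. The factor is positive, by (b) and the convexity of $\partial\pi(y_*)$.

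Hence, for some $\kappa>0$, the function $f+\kappa\Phi$ has zero gradient and a positive definite Hessian $M$ at $y_*$. Since $\Phi$ is constant on $\Gamma_n$, the derivative of $f$ along $\Gamma_n$ equals $t_n(\langle Md,d\rangle+o(1))$, uniformly on the arc. This is positive for large $n$.

So, for large $n$, the restriction of $\pi$ to $\Gamma_n$ is a continuous selection of finitely many strictly increasing smooth functions. It is therefore strictly increasing. One endpoint of $\Gamma_n$ is then feasible and better than $y_n$, a contradiction. □

### 4.4 Exceptional probability levels

We return to the linear programs $\mathbf P_z$ and show that Theorem 3.6 is sharp up to a logarithmic factor.

**Theorem 4.5** *Let $s\ge2$, assume (A1) and (A2), and let $\mu$ have independent components. There is $K$ such that, for all $n\ge2$ and $\varepsilon\in(0,1]$, some $\nu\in\mathcal U_n$ satisfies*

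$$|E^+(\nu,\varepsilon)|\le K\,(n\varepsilon)^{-1}(\log n)^{s-1/2}.$$

**Proof:**
Take $\nu'$ from (3). Put $\alpha'=\alpha_K(\mu,\nu')$ and $h=c\varepsilon$, with a small constant $c$. If $\alpha'>h$, the asserted bound exceeds $1$ for suitable $K$. So let $\alpha'\le h$.

Let $X_i=\{t\in[a_i,b_i]\mid\log F_i(t)\in h\mathbb Z\}$. For small $c$, the box spanned by $X_1\times\dots\times X_s$ contains $B(z^*,5\rho)$. Obtain $\nu$ from $\nu'$ by rounding each $i$-th coordinate in $[\min X_i,\max X_i]$ upwards to $X_i$, leaving all other coordinates unchanged. If $\hat y$ denotes the corresponding downward rounding of $y$, then $F_\nu(y)=F_{\nu'}(\hat y)$. Since $0\le F(y)-F(\hat y)\le sh$, we have $\alpha_K(\mu,\nu)\le(s+1)h$.

On $B(z^*,5\rho)$, the function $y\mapsto F(\hat y)$ takes values in $\exp(h\mathbb Z)$ and is preserved by $h$-shifts. Suppose that $F(z)$ has distance greater than $\alpha'$ from $\exp(h\mathbb Z)$. On this cube, the inequality $F_\nu(y)\ge F(z)$ is then equivalent to $F(\hat y)\ge F(z)$. Lemma 4.1 gives $\Delta^+(\nu,z)=O(h)$, which is at most $\varepsilon$ for small $c$. The remaining levels in the compact set $F(Z)\subseteq(0,1)$ have measure $O(\alpha'/h)$. □

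Apply Theorem 4.5 with $n=2^k$ and $\varepsilon=2^{-k}k^{s+1}$ for large $k$, and keep each measure until the next power of two. By the Borel–Cantelli lemma, the resulting sequence has error $O(n^{-1}(\log n)^{s+1})$ at almost every level, with a constant depending on the level. Hence "first category" in Corollary 3.5 cannot be replaced by "measure zero".

Two limitations should be stated. By Theorem 3.6, the rate $n^{-2/3}$ over a whole interval of levels is confined to $s=2$. For bivariate distributions satisfying (A1) and (A2) but not (S), Lemma 2.1, (3) and Theorem 3.4 only place the optimal worst-case error between $c\,n^{-2/3}$ and $K\,n^{-1/2}(\log n)^{3/4}$. Its exact order in that case remains open.

## References

[1] C. Aistleitner, D. Bilyk and A. Nikolov, "Tusnády's problem, the transference principle, and non-uniform QMC sampling," in: *Monte Carlo and Quasi-Monte Carlo Methods, MCQMC 2016* (Springer, Cham, 2018); arXiv:1703.06127.

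[2] M. Cambou, M. Hofert and C. Lemieux, "Quasi-random numbers for copula models," *Statistics and Computing* 27 (2017) 1307-1329.

[3] R. Henrion, C. Küchler and W. Römisch, "Scenario reduction in stochastic programming with respect to discrepancy distances," *Computational Optimization and Applications* 43 (2009) 67-93.

[4] R. Henrion and W. Römisch, "Metric regularity and quantitative stability in stochastic programs with probabilistic constraints," *Mathematical Programming* 84 (1999) 55-88. Statement numbers refer to the preprint version, Humboldt-Universität zu Berlin.

[5] R. Henrion and W. Römisch, "Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints," *Mathematical Programming* 100 (2004) 589-611.

[6] R. Henrion and W. Römisch, "Problem-based optimal scenario generation and reduction in stochastic programming," *Mathematical Programming* 191 (2022) 183-205.

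[7] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences* (Wiley, New York, 1974).

[8] A.J. McNeil and J. Nešlehová, "Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions," *The Annals of Statistics* 37 (2009) 3059-3097.

[9] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis* (Springer-Verlag, Berlin, 1998).
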